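# Sharp Worst-Case Bounds on the Instability Radius and Stable Controller Order of SISO LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust instability radius (RIR) of an unstable plant is the least gain of a stable system that stabilizes it. It is finite exactly when the parity interlacing property holds. This paper determines how large the RIR of a single-input-single-output plant can be when that property holds with a margin $\sigma>0$, measured on normalized coprime factors. We prove that the RIR is at most $\exp(C\sigma^{-1}\log(e/\sigma))$, where $C$ is an absolute constant, whatever the order of the plant. We also prove that a plant of order $N$ has a stable stabilizing controller, possibly a different one, of order at most $CN\sigma^{-1}\log(e/\sigma)$. For small $\sigma$ both bounds are optimal in the worst case up to the value of $C$, the second provided that $N\ge 2\log_2(1/\sigma)$. The same argument gives the optimal growth of the constant in Treil's theorem that $H^\infty$ has stable rank one. A plant of nearly unit gain and a magnetic levitation system with delay illustrate the results.

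## 1 Introduction

For a stable linear time-invariant (LTI) system, the small-gain theorem identifies the size of the smallest destabilizing perturbation. The corresponding quantity for an unstable system $g$ is the robust instability radius $\rho_*(g)$, the size of the smallest stable perturbation that stabilizes $g$. It measures the robustness of oscillations that rely on an unstable equilibrium [1]. It is also the optimal value of minimum-norm strong stabilization.

Two general facts about this radius are well known. It is at least $1/\|g\|_{L_\infty}$, and it is finite if and only if $g$ has the parity interlacing property (PIP) [2]. Hara et al. [3] in continuous time, and Kao et al. [4] in discrete time, gave phase change rate conditions under which the lower bound is exact for plants with one or two unstable poles. Bounds for networks appear in [5]. These results do not say how large the radius can be when the lower bound is not exact.

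The authors of [4] name a second obstacle: the lack of a bound on the order of a stable stabilizing controller. No bound in terms of the plant order alone exists [6]. Norms and degrees of interpolating units have been studied for given interpolation data [7, 8, 9]. What is missing is a quantitative version of the PIP theorem, which tells how much gain and how many states may be needed when the PIP holds with a given margin.

The closest results come from function theory. Treil [10] proved that if $n,d$ lie in the unit ball of $H^\infty$ and $|n|+|d|\ge\delta$, then $v_1d+v_2n=1$ has a solution for which $v_1$, $1/v_1$ and $v_2$ are bounded by a constant depending only on $\delta$. Wick [11] obtained the version with real coefficients under a quantitative sign condition. Their theorems imply an order-independent bound on the RIR, but do not state its growth. To our knowledge, that growth has not been determined.

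This paper answers both questions for single-input-single-output plants. We measure the PIP by a margin $\sigma(g)$ modeled on Wick's condition, and put
$$M(\delta):=\frac1\delta\log\frac e\delta ,\qquad 0<\delta\le1 .$$
For small $\delta$, we prove the following up to absolute constant factors.

- Among plants with margin at least $\delta$, the worst value of $\log\rho_*(g)$ is $M(\delta)$.
- Among those of order at most $N$, where $N\ge2\log_2(1/\delta)$, the worst value of the least order of a stable stabilizing controller is $NM(\delta)$.
- The logarithm of the best constant in Treil's theorem is $M(\delta)$.

If $v_1$ need not be invertible, the Bézout equation has solutions of size $O(\delta^{-2}\log(e/\delta))$ [12]. The requirement that the controller be stable therefore turns a polynomial cost into an exponential one.

We follow Treil's plan of finding a logarithm with bounded real part, but do not use his theorem. His construction of contours and slits is replaced by an average over all paths that lead from an unstable pole to the unit circle and avoid the region where $n$ is small. The average is Doob's conditioning of Brownian motion [13], written by means of a covering map, and its cost is bounded by one application of the Cauchy–Schwarz inequality. This is the main new step. The remaining error is treated by Wolff's method [14].

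Section 2 fixes notation, and Section 3 introduces the margin. Section 4 presents the bounds and shows that they are sharp. The upper bounds rest on an interpolation problem, which is solved in Section 5. Section 6 contains two applications, and Section 7 concludes. Two lemmas are proved in the appendices.

## 2 Notation and Terminology

Transfer functions are written in the delay variable $\lambda=1/z$. Unstable poles and zeros thus lie in the closed unit disk $\overline{\mathbb D}$, and strictly proper systems vanish at $\lambda=0$. The unit circle is $\mathbb T$. Let $\mathcal A$ be the set of functions analytic near $\overline{\mathbb D}$, and $\mathcal{RH}_\infty$ its real rational elements.

The Hardy spaces of $\mathbb D$ are denoted by $H^p$, and $\|\cdot\|_p$ refers to normalized arc length $d\mathsf m$ on $\mathbb T$. We write $P[\cdot]$ for the Poisson integral, $\operatorname{Var}$ for total variation on $\mathbb T$, and
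$$b_p(\lambda):=\frac{\lambda-p}{1-\bar p\lambda},\qquad \psi^*(\lambda):=\overline{\psi(\bar\lambda)},\qquad dW:=\frac2\pi\log\frac1{|\lambda|}\,dA,$$
where $dA$ is area measure. A function is *symmetric* if $\psi^*=\psi$. The letter $C$ denotes absolute constants, whose value may change between occurrences.

A *plant* is a nonzero real rational function $g$. Its order is $N=\deg g$, and $N_z\le N$ is the number of its zeros in $\overline{\mathbb D}$, counted with multiplicity. Let $g=n/d$ be its normalized coprime factorization over $\mathcal{RH}_\infty$, so that $|n|^2+|d|^2=1$ on $\mathbb T$. The stable systems that internally stabilize $g$ in positive feedback form the set
$$\mathbb S(g):=\{f\in\mathcal{RH}_\infty : d-nf\text{ has no zero in }\overline{\mathbb D}\}.$$
The RIR and the least order of a stable stabilizing controller are
$$\rho_*(g):=\inf_{f\in\mathbb S(g)}\|f\|_\infty,\qquad \kappa_*(g):=\inf_{f\in\mathbb S(g)}\deg f .$$
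The PIP says that $d$ has the same sign at all zeros of $n$ in $[-1,1]$.

We use the following classical facts [14, 15].

**(F1)** *Green and Littlewood–Paley.* For $\varphi\in C^2(\overline{\mathbb D})$ and $F,H\in H^2$,
$$\int\Delta\varphi\,dW=4\Big(\int\varphi\,d\mathsf m-\varphi(0)\Big),\qquad \int F\bar H\,d\mathsf m=F(0)\overline{H(0)}+\int F'\overline{H'}\,dW .$$

**(F2)** *Littlewood and Hardy–Littlewood.* If $\Pi:\mathbb D\to\mathbb D$ is analytic, $K\in\mathcal A$ and $\Pi(0)=K(0)=0$, then $\|K\circ\Pi\|_2\le\|K\|_2\le C\|K'\|_{2/3}$.

**(F3)** *Carleson.* Suppose a positive measure $\mu_1$ on $\mathbb D$ satisfies $\int(1-|\lambda|^2)|1-\bar\lambda p|^{-2}d\mu_1(p)\le L$ for all $\lambda\in\mathbb D$. Then $\int P[\varphi]^{3/2}d\mu_1\le CL\int\varphi^{3/2}d\mathsf m$ for all $\varphi\ge0$.

**(F4)** *Nevanlinna–Pick.* An analytic function with positive real part in $\mathbb D$ can be matched at any $j$ points, counted with multiplicity, by a rational function of degree at most $j$ that is analytic with positive real part in $\mathbb D$.

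## 3 Interlacing Margin of Discrete-Time LTI Systems

The PIP constrains $d$ at the zeros of $n$. We obtain a margin by imposing the same constraint wherever $n$ is small.

**Definition 1.** Let $\delta>0$. A pair $(n,d)$ in $\mathcal A$ is *$\delta$-separated* if $\max(|n|,|d|)>\delta$ on $\overline{\mathbb D}$. It is *$\delta$-interlacing* if, in addition, $n$ and $d$ are symmetric and
$$d(x)>0\quad\text{for all }x\in[-1,1]\text{ with }|n(x)|\le\delta .$$
The *interlacing margin* $\sigma(g)\in[0,1]$ is the supremum of those $\delta$ for which one of the normalized pairs $\pm(n,d)$ is $\delta$-interlacing. It is zero if there is no such $\delta$.

A $\delta$-interlacing pair is also $\delta'$-interlacing for every $\delta'<\delta$.

**Lemma 1.** *Let $g=n/d$ be a plant and $\sigma=\sigma(g)$.*

*(a) $\sigma>0$ if and only if $g$ has the PIP.*

*(b) If $n_1,d_1\in\mathcal{RH}_\infty$ and $\|n-n_1\|_\infty,\|d-d_1\|_\infty<\sigma$, then $n_1,d_1$ are coprime and satisfy the PIP.*

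*(c) Let $\sigma>0$. For a suitable sign of $(n,d)$ and all $R>1$ close to $1$, the functions*
$$\tilde n(\lambda):=\tfrac12n(R\lambda),\qquad \tilde d(\lambda):=\tfrac12d(R\lambda)$$
*lie in the unit ball of $\mathcal{RH}_\infty$, have no zeros on $\mathbb T$, and are $(\sigma/4)$-interlacing. Moreover, $\tilde n$ has $N_z$ zeros in $\mathbb D$.*

**Proof.** Part (a) follows from coprimeness and compactness. For (b), choose $\delta<\sigma$ larger than both norms. At a zero of $n_1$ we have $|n|<\delta$, hence $|d|>\delta$. So $d_1$ is nonzero there, and has the sign of $d$ if the zero is real.

For (c), choose the sign so that $(n,d)$ is $(\sigma/2)$-interlacing. This property consists of strict inequalities on compact sets, so it survives a small dilation. Take $R$ so close to $1$ that, in addition, $n$ and $d$ have no zeros or poles in $1<|\lambda|\le R$ and are bounded by $2$ there. ∎

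## 4 Main Results

### 4.1 Upper bounds on the RIR and on the controller order

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every plant $g$ with the PIP, where $\sigma=\sigma(g)$.*

*(I) There is a finite impulse response system $f\in\mathbb S(g)$ such that $\|f\|_\infty$ and $\|(d-nf)^{-1}\|_\infty$ are at most $e^{CM(\sigma)}$. In particular,*
$$\rho_*(g)\le\exp\Big(\frac C\sigma\log\frac e\sigma\Big).$$

*(II) The least order of a stable stabilizing controller satisfies*
$$\kappa_*(g)\le 4N+\frac{CN_z}\sigma\log\frac e\sigma .$$

**Proof.** We use Propositions 1 and 2 of Section 5. Take $\tilde n,\tilde d,R$ from Lemma 1(c), and note that $M(\sigma/4)\le CM(\sigma)$.

(I) Proposition 1 gives symmetric $h,\tilde f\in H^\infty$ with
$$\tilde d-\tilde n\tilde f=e^h,\qquad|\operatorname{Re}h|\le CM(\sigma),\qquad\|\tilde f\|_\infty\le e^{CM(\sigma)}.$$
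The function $f_0(\lambda)=\tilde f(\lambda/R)$ is analytic in $|\lambda|<R$, and $d-nf_0=2e^{h(\lambda/R)}$. Its Taylor polynomials are real and converge uniformly on $\overline{\mathbb D}$. Any one of sufficiently high degree has the required properties.

(II) Write $\tilde d=Bd_o$. Here $B$ is a real Blaschke product of degree $N_p\le N$, and $d_o$ is a unit of $\mathcal{RH}_\infty$ that is positive on $[-1,1]$. Since $|d_o|\le1$, the pair $(\tilde n,B)$ is $(\sigma/4)$-interlacing. Let $u$ be given by Proposition 2 for this pair, and put
$$\tilde f:=\frac{d_o(B-u)}{\tilde n}=\frac{\tilde d}{\tilde n}\Big(1-\frac uB\Big).$$
This real rational function has no poles in $\mathbb D$, and $\tilde d-\tilde n\tilde f=d_ou$ has no zeros in $\mathbb D$. Hence $\tilde f(\lambda/R)\in\mathbb S(g)$. Its degree is at most $N+N_p+\deg u\le4N+CN_zM(\sigma)$. ∎

**Remark 1.** No restriction is placed on the number of unstable poles or peak-gain frequencies, and poles and zeros on $\mathbb T$ are allowed. Properness is not used. The theorem therefore holds in continuous time as well, by the bilinear transformation.

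**Remark 2.** The controllers constructed for (I) and (II) are different. We do not claim that one controller meets both bounds.

### 4.2 Sharpness of the bounds

One family of plants shows that both parts of Theorem 1 are sharp.

**Theorem 2.** *Let $0<\epsilon\le1/10$, let $J\ge\log_2(2/\epsilon)$ be an even integer, and let*
$$g_{\epsilon,J}(\lambda):=\frac{\lambda(\lambda^{2J}-\epsilon)}{\lambda^J+\epsilon}. \tag{1}$$
*This plant has $N=N_z=2J+1$ and $\epsilon/8\le\sigma(g_{\epsilon,J})\le\epsilon$. Moreover:*

*(I)* $\displaystyle 1+\rho_*(g_{\epsilon,J})\ge\frac{\epsilon}{1+\epsilon}\Big(\frac{1-\epsilon}{\epsilon}\Big)^{(1+\epsilon)/(4\epsilon)}$;

*(II)* $\displaystyle N+\kappa_*(g_{\epsilon,J})\ge J\,\frac{\log\big((1-\epsilon)/\epsilon\big)}{\log\big((1+\epsilon)/(1-\epsilon)\big)}$.

**Proof.** Let $n_0,d_0$ be the numerator and denominator in (1). They have no common zero. The normalized factors are $n_0/w$ and $d_0/w$, where $w$ is a unit with $|w|^2=|n_0|^2+|d_0|^2$ on $\mathbb T$. The maximum principle, applied to $w$ and $1/w$, gives $1\le|w|\le2$ on $\overline{\mathbb D}$.

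Suppose $|d_0(\lambda)|<\epsilon/2$. Then $\epsilon/2<|\lambda|^J<3\epsilon/2$, so $|\lambda|\ge1/2$ and $|\lambda^{2J}-\epsilon|\ge\epsilon/2$. Consequently,
$$\max(|n_0|,|d_0|)\ge\epsilon/4\quad\text{on }\overline{\mathbb D}. \tag{2}$$
Since $d_0>0$ on the real axis, $\sigma\ge\epsilon/8$. Evaluation at $\lambda=0$ gives $\sigma\le\epsilon$.

Now let $f\in H^\infty$ be such that $u=d_0-n_0f$ has no zero in $\mathbb D$. Define
$$V(y):=\frac1{2J}\sum_{\lambda^{2J}=y}\log|u(\lambda)| ,$$
with roots counted by multiplicity. This function is harmonic in $\mathbb D$, because the average retains just those Taylor terms of $\log u$ whose exponents are multiples of $2J$. As $u=d_0$ at the zeros of $n_0$,
$$V(0)=\log\epsilon,\qquad V(\epsilon)-V(0)=\tfrac12\log\frac{1-\epsilon}\epsilon . \tag{3}$$

(I) Harnack's inequality for the nonnegative harmonic function $\log\|u\|_\infty-V$ gives
$$V(\epsilon)-V(0)\le\frac{2\epsilon}{1+\epsilon}\big(\log\|u\|_\infty-V(0)\big).$$
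Together with (3), this yields
$$\|u\|_\infty\ge\epsilon\Big(\frac{1-\epsilon}\epsilon\Big)^{(1+\epsilon)/(4\epsilon)}. \tag{4}$$
It remains to note that $\|u\|_\infty\le(1+\epsilon)(1+\|f\|_\infty)$.

(II) Let $f\in\mathbb S(g_{\epsilon,J})$. Then $u/u(0)$ is a quotient of two products, each having at most $N+\deg f$ factors $1-\alpha\lambda$ with $|\alpha|<1$. Such a factor contributes $\pm\frac1{2J}\log|1-\alpha^{2J}\epsilon|$ to $V(\epsilon)-V(0)$. Hence
$$V(\epsilon)-V(0)\le\frac{N+\deg f}{2J}\log\frac{1+\epsilon}{1-\epsilon},$$
and (3) gives the claim. ∎

**Corollary 1.** *There are absolute constants $c,C,\delta_0>0$ such that, for $0<\delta\le\delta_0$,*
$$cM(\delta)\le\sup_{\sigma(g)\ge\delta}\log\rho_*(g)\le CM(\delta).$$
*If also $N\ge2\log_2(1/\delta)$, then*
$$cNM(\delta)\le\sup_{\sigma(g)\ge\delta,\ \deg g\le N}\kappa_*(g)\le CNM(\delta).$$

**Proof.** The upper bounds follow from Theorem 1, since $M$ is decreasing. For the lower bounds, apply Theorem 2 with $\epsilon=8\delta$. In the second statement, let $J$ be the largest even integer with $2J+1\le N$. Then $J\ge(N-4)/2\ge\log_2(2/\epsilon)$, as required. ∎

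**Remark 3.** Corollary 1 concerns the worst case. A particular plant with a small margin may have a much smaller RIR.

### 4.3 The constant in Treil's theorem

Since the gain bound does not involve the order, it extends to irrational systems.

**Theorem 3.** *Let $0<\delta\le1$. Let $n,d$ lie in the unit ball of $H^\infty$ and satisfy $\max(|n|,|d|)\ge\delta$ on $\mathbb D$. Then there are $v_1,v_2\in H^\infty$ with*
$$v_1d+v_2n=1,\qquad\|v_1\|_\infty,\ \|1/v_1\|_\infty,\ \|v_2\|_\infty\le e^{CM(\delta)} .$$
*If $n,d$ are symmetric and $d$ has one sign on $\{x\in(-1,1):|n(x)|<\delta\}$, then $v_1,v_2$ can be chosen symmetric. For small $\delta$, the bound cannot be replaced by $e^{cM(\delta)}$ in either case, where $c>0$ is an absolute constant.*

**Proof.** If $n\equiv0$, take $v_1=1/d$ and $v_2=0$. Otherwise let $r\uparrow1$ through radii for which $n$ has no zero on $|\lambda|=r$. The pair $(n(r\lambda),d(r\lambda))$ is $(\delta/2)$-separated. In the symmetric case it is $(\delta/2)$-interlacing up to sign. Proposition 1 provides $h$ and $f$ for this pair, and $e^{-h},-fe^{-h}$ solve its Bézout equation with the stated bounds. Montel's theorem gives $v_1,v_2$ in the limit.

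For sharpness, take $(n,d)=(n_0/2,d_0/2)$ with $\epsilon=8\delta$. The hypotheses hold by (2). For any solution with $v_1$ invertible, the function $2/v_1=d_0+n_0v_2/v_1$ has no zeros, so it obeys (4). ∎

## 5 Logarithmic Interpolation

### 5.1 Problem reformulation and results

A stable stabilizing controller corresponds to a unit $d-nf=e^h$. As in [7, 10], we seek $h$ rather than $f$. The function $h$ must agree with some branch of $\log d$ at each zero of $n$. The difficulty is that the imaginary part of $\log d$ need not have any bound in terms of the margin.

Throughout this section, $0<\delta<1$, the functions $n,d\in\mathcal A$ are bounded by $1$ on $\overline{\mathbb D}$, and $n$ has no zero on $\mathbb T$.

**Proposition 1.** *Let $(n,d)$ be $\delta$-separated. There is $h\in H^\infty$ with the following properties.*

*(a) $|\operatorname{Re}h|\le CM(\delta)$ on $\mathbb D$.*

*(b) The function $f=(d-e^h)/n$ belongs to $H^\infty$, and $\|f\|_\infty\le e^{CM(\delta)}$.*

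*(c) If $d$ is a finite Blaschke product, there is a continuous $\beta:\mathbb T\to\mathbb R$ with $\operatorname{Var}\beta\le4\pi\deg d$ and $|\operatorname{Im}h-\beta|\le CM(\delta)$ a.e. on $\mathbb T$.*

*If $(n,d)$ is $\delta$-interlacing, then $h$ can be chosen symmetric, and $\beta$ such that $\beta(\bar\lambda)=-\beta(\lambda)$.*

**Proposition 2.** *Let $(n,B)$ be $\delta$-interlacing, where $B$ is a Blaschke product of degree $N_p$ and $n$ has $N_z$ zeros in $\mathbb D$. There is a real rational $u$ without zeros or poles in $\mathbb D$ such that $(B-u)/n$ is analytic in $\mathbb D$ and*
$$\deg u\le2N_p+CN_zM(\delta).$$

### 5.2 Proof of Proposition 1

Put
$$t:=\delta/12,\qquad Z:=\{\lambda\in\overline{\mathbb D}:|n|\le t\},\qquad\Omega:=\{\lambda\in\overline{\mathbb D}:|n|<t\}.$$
Call $\psi$ *admissible* if it is continuous on $\mathbb T\cup Z$ and analytic near the zeros of $n$ in $\mathbb D$. Its *defect* is the functional
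$$D_\psi(k):=\frac1{2\pi i}\oint_{\mathbb T}\frac{\psi k}n\,d\lambda-\sum\operatorname{Res}\frac{\psi k}n,\qquad k\in\mathcal A,$$
where the sum runs over those zeros. The defect vanishes if $\psi$ is analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. The next lemma is the usual duality argument.

**Lemma 2.** *Let $\psi$ be admissible, with $|D_\psi(k)|\le\Theta\|k\|_1$ for all $k\in\mathcal A$. Then there is $h\in H^\infty$ such that $|h-\psi|\le\Theta|n|$ a.e. on $\mathbb T$, and $(h-\psi)/n$ is analytic at each zero of $n$ in $\mathbb D$.*

**Proof.** By the Hahn–Banach theorem, $D_\psi(k)=\frac1{2\pi i}\oint vk\,d\lambda$ for some $v\in L^\infty(\mathbb T)$ with $\|v\|_\infty\le\Theta$. Then $h:=\psi-nv$ satisfies
$$\frac1{2\pi i}\oint\frac{hk}n\,d\lambda=\sum\operatorname{Res}\frac{\psi k}n .$$
Taking $k=n\lambda^j$ for $j\ge0$ shows that $h\in H^\infty$. The residue theorem then gives $\sum\operatorname{Res}\big((h-\psi)k/n\big)=0$ for every polynomial $k$. Thus all principal parts of $(h-\psi)/n$ vanish. ∎

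The key lemma supplies a substitute for $\log b_p$ that has a small defect. For $p\in\mathbb D$, write
$$Q_k(p):=(1-|p|^2)\big(P[|k|^{2/3}](p)\big)^{3/2}.$$

**Lemma 3.** *Let $p\in\mathbb D$ and $|n(p)|\ge\delta$. There is an admissible $\psi_p$, analytic in $\Omega\cap\mathbb D$, such that $\operatorname{Re}\psi_p=\log|b_p|$ on $\mathbb T\cup Z$, $\operatorname{Var}\psi_p\le4\pi$, and*
$$|D_{\psi_p}(k)|\le C\delta^{-1}Q_k(p),\qquad k\in\mathcal A .$$

Fix once and for all a smooth $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Put $\chi:=\eta(|n|^2/t^2)$ on $\overline{\mathbb D}$. Then $\chi=1$ where $|n|\le t/2$, and the support of $\chi$ lies in $\Omega$. Let $\gamma$ be a function on $\Omega$ that extends analytically near each point. Then $\gamma\chi$, extended by zero, is admissible, and Stokes' theorem gives
$$D_{\gamma\chi}(k)=\frac1\pi\int_{\mathbb D}\gamma\,\frac{\bar\partial\chi}{n}\,k\,dA . \tag{5}$$

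**Lemma 4.** *If $\gamma$ is locally constant on $\Omega$ and $|\gamma|\le\pi$, then $|D_{\gamma\chi}(k)|\le CM(\delta)\|k\|_1$ for all $k\in\mathcal A$.*

Lemmas 3 and 4 are proved in Appendices A and B. We now prove Proposition 1 in four steps.

*Step 1: a Carleson measure.* The function $a:=\max(\log|d|,\log\delta)$ is subharmonic near $\overline{\mathbb D}$. Let $\mu$ be the restriction to $\mathbb D$ of its Riesz measure $\Delta a/2\pi$. This is a finite measure, carried by the compact set $X:=\{p\in\overline{\mathbb D}:|d(p)|=\delta\}$. By separation, $|n|>\delta$ on $X$, so $X\cap Z=\emptyset$. Also $a=\log|d|$ on $Z$.

The Riesz decomposition is
$$a(\lambda)=P[a](\lambda)+\int\log|b_p(\lambda)|\,d\mu(p). \tag{6}$$
Since $\log\delta\le a\le0$ on $\overline{\mathbb D}$, it follows that
$$\int\frac{(1-|\lambda|^2)(1-|p|^2)}{|1-\bar\lambda p|^2}\,d\mu(p)=\int\big(1-|b_p(\lambda)|^2\big)\,d\mu(p)\le2\log\frac1\delta .$$
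Applying (F3) with $d\mu_1=(1-|p|^2)\,d\mu$ and $\varphi=|k|^{2/3}$, we obtain
$$\int Q_k\,d\mu\le C\log(1/\delta)\,\|k\|_1 . \tag{7}$$

*Step 2: matching the modulus of $d$.* We discretize $\mu$, so that Lemma 3 is needed at finitely many points only. For small $\varepsilon>0$, choose a Borel map $p\mapsto\hat p$ on $X\cap\mathbb D$ as follows.

- If $|p|>1-\varepsilon$, put $\hat p=p/|p|$. Then $b_{\hat p}$ is a unimodular constant.
- Otherwise, take $\hat p$ from a fixed finite subset of $X\cap\mathbb D$, with $|p-\hat p|\le\varepsilon^2$.

In the second case, Harnack's inequality gives $Q_k(\hat p)\le2Q_k(p)$ for all $k$, once $\varepsilon$ is small. Let $\hat\mu$ be the image of $\mu$ under this map, restricted to $\mathbb D$. It has finite support.

For $\lambda\in Z$ and $p\in X$ we have $|1-\bar p\lambda|\ge|\lambda-p|\ge\operatorname{dist}(X,Z)>0$. Hence $b_p/b_{\hat p}\to1$ as $\varepsilon\to0$, uniformly in $p$ and on a neighborhood of $Z$. With the principal logarithm, the function
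$$E:=\int\log\frac{b_p}{b_{\hat p}}\,d\mu(p)$$
is analytic near $Z$ and tends uniformly to zero. The function $\bar\partial\chi/n$ is bounded and independent of $\varepsilon$, and $\frac1\pi\int|k|\,dA\le\|k\|_1$. By (5), we can therefore fix $\varepsilon$ so that
$$|E|\le1\text{ on }Z,\qquad|D_{E\chi}(k)|\le\|k\|_1 . \tag{8}$$

Let $h_0$ be analytic in $\mathbb D$ with $\operatorname{Re}h_0=P[a]$ and $h_0(0)$ real. It is continuous on $\overline{\mathbb D}$, because $a$ is Lipschitz on $\mathbb T$. Define
$$\psi_0:=h_0+\int\psi_p\,d\hat\mu(p).$$
Lemma 3, (6) and (7) give
$$\operatorname{Re}\psi_0=a\text{ on }\mathbb T,\qquad\operatorname{Re}(\psi_0+E)=\log|d|\text{ on }Z,\qquad|D_{\psi_0}(k)|\le CM(\delta)\|k\|_1 . \tag{9}$$

*Step 3: matching the phase of $d$.* By (9), the function $\omega:=d\,e^{-\psi_0-E}$ is unimodular on $\Omega$. It is continuous there and analytic in $\Omega\cap\mathbb D$, so it is constant on each component of $\Omega$. Write $\omega=e^\gamma$, with $\gamma$ locally constant and $|\gamma|\le\pi$, and set
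$$\psi:=\psi_0+(E+\gamma)\chi .$$
Then $e^\psi=d$ wherever $|n|\le t/2$. By (8), (9) and Lemma 4, we may apply Lemma 2 to $\psi$ with $\Theta=CM(\delta)$. Let $h$ be the resulting function.

On $\mathbb T$ we have $|\operatorname{Re}h|\le\log(1/\delta)+1+\Theta$, which proves (a).

Near a zero of $n$, the function $f=d(1-e^{h-\psi})/n$ is analytic. Since $n$ has no zero on $\mathbb T$, it follows that $f\in H^\infty$. At almost every point of $\mathbb T$ with $|n|\le t/2$,
$$|f|\le\frac{e^{\Theta|n|}-1}{|n|}\le\Theta e^\Theta .$$
At the other points of $\mathbb T$, $|f|\le2(1+\|e^h\|_\infty)/t$. This proves (b).

If $d$ is a finite Blaschke product, then $h_0=0$ and $a=\log|d|$ near $\mathbb T$. Thus $\mu(\mathbb D)=\deg d$. The function $\beta:=\operatorname{Im}\psi_0|_{\mathbb T}$ is continuous, with $\operatorname{Var}\beta\le4\pi\deg d$ and $|\operatorname{Im}h-\beta|\le\Theta+1+\pi$. This proves (c).

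*Step 4: symmetry.* Let $(n,d)$ be $\delta$-interlacing. Then $D_{\phi^*}(k)=\overline{D_\phi(k^*)}$ for every admissible $\phi$. Before Step 3, replace $\psi_0$ by $(\psi_0+\psi_0^*)/2$ and $E$ by $(E+E^*)/2$. This preserves (8), (9) and the variation bound, and makes $\omega$ symmetric.

A component of $\Omega$ that is invariant under conjugation contains a real point. At that point $d>0$, so $\omega=1$, and we take $\gamma=0$ on the component. The other components come in conjugate pairs, on which we choose conjugate values of $\gamma$. Then $\psi$ is symmetric, and $(h+h^*)/2$ also satisfies the conclusion of Lemma 2. Using it in place of $h$ completes the proof. ∎

### 5.3 Proof of Proposition 2

Apply Proposition 1 to $(n,B)$, and regard $\beta$ as a function of $\theta=\arg\lambda$. Then $\beta(0)=\beta(\pi)=0$, and the variation of $\beta$ on $[0,\pi]$ is at most $2\pi N_p$. We first remove $\beta$ by a rational factor of low degree.

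Define a step function $\beta_0$ on $[0,\pi]$ by starting at $0$ and resetting $\beta_0$ to the current value of $\beta$ whenever $|\beta-\beta_0|$ reaches $\pi$. Let the resets occur at $\theta_j\in(0,\pi]$, with jumps $s_j\pi$, where $s_j=\pm1$. There are at most $2N_p$ resets. Since $\beta_0$ takes values in $\pi\mathbb Z$ and $|\beta-\beta_0|<\pi$, we have $\beta_0(\pi)=0$. Hence $\sum_js_j=0$, and
$$u_0(\lambda):=\prod_j\big(1-2\lambda\cos\theta_j+\lambda^2\big)^{-s_j}$$
has degree at most $2N_p$. It has no zeros or poles in $\mathbb D$.

Take logarithms that vanish at $\lambda=0$. The boundary argument of the $j$th quadratic is $\theta$ for $0<\theta<\theta_j$, and $\theta-\pi$ for $\theta_j<\theta<\pi$. Therefore $\operatorname{Im}\log u_0=\beta_0$ a.e. on $[0,\pi]$. The symmetric function $h_1:=h-\log u_0$ lies in $H^2$ and satisfies $|\operatorname{Im}h_1|\le CM(\delta)$ on $\mathbb T$, hence in $\mathbb D$.

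Next we use the familiar device of taking a power of a unit (cf. [8, 9]). Choose a positive integer $m\le CM(\delta)$ such that $|\operatorname{Im}h_1|<m\pi/2$. Then $e^{h_1/m}$ has positive real part. By (F4), it is matched at the zeros of $n$ by a rational $q_1$ with positive real part and degree at most $N_z$. The real rational function $q:=(q_1+q_1^*)/2$ has positive real part, matches the same data, and has degree at most $2N_z$.

Finally, $u:=u_0q^m$ agrees with $e^h$, and hence with $B$, at the zeros of $n$, including multiplicities. It has no zeros or poles in $\mathbb D$, and $\deg u\le2N_p+2mN_z$. ∎

## 6 Practical Applications

### 6.1 A plant with nearly unit gain

Take $\epsilon=0.01$ and $J=8$ in (1). In the shift variable, this is the strictly proper plant
$$g=\frac{1-0.01z^{16}}{z^9(1+0.01z^8)} .$$
It has order $17$, and its gain lies between $0.98$ and $1.03$ at every frequency. Its interlacing margin is at least $1/800$. The small-gain lower bound on its RIR is close to $1$, and an observer-based controller of order $17$ stabilizes it.

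Theorem 2 shows that every stable stabilizing controller has gain above $10^{48}$ and order at least $1821$. A plant can thus pass the PIP test with a moderate margin and still admit no usable stable controller. Equally, its instability can be far more robust than the small-gain bound suggests.

### 6.2 Magnetic levitation with a delay in the loop

The margin can often be estimated from the pole locations alone.

**Corollary 2.** *Let $g$ be a strictly proper plant with the PIP, and let $\varrho>1$ be the largest modulus of its poles in the $z$-plane. There are $c_1,c_2>0$, depending on $g$, such that for all large integers $r$,*
$$c_1\varrho^r/r\le\log\rho_*(\lambda^rg)\le c_2\,r\varrho^r .$$

**Proof.** Choose $\delta_1>0$ and the sign of $(n,d)$ so that this pair is $\delta_1$-interlacing. Since $n(0)=0$, we have $d(0)>0$. The normalized factors of $\lambda^rg$ are $\lambda^rn$ and $d$.

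Put $\delta_r:=\delta_1(1-1/r)^r\varrho^{-r}$. If $|\lambda^rn(\lambda)|\le\delta_r$, then either $|n(\lambda)|\le\delta_1$ or $|\lambda|\le(1-1/r)/\varrho$. The function $d$ has no zeros in $|\lambda|<1/\varrho$. In the second case, therefore, $|d(\lambda)|$ is at least a constant times $r^{-N}$, and $d(\lambda)>0$ if $\lambda$ is real. For large $r$ this gives $\sigma(\lambda^rg)\ge\delta_r\ge\delta_1\varrho^{-r}/4$. Theorem 1 yields the upper bound.

For the lower bound, let $f\in\mathbb S(\lambda^rg)$ and $u=d-\lambda^rnf$. The Taylor coefficients of $\log u$ and $\log d$ agree up to order $r$. For $1\le j\le r$, the $j$th coefficient is $-\frac1j\big(\sum_lz_l^j+O(1)\big)$, where the $z_l$ are the unstable poles of $g$ in the $z$-plane.

The Vandermonde matrix of the distinct $z_l$ is invertible. Hence, for some $j\in(r-N,r]$, the modulus of $\sum_lz_l^j$ is at least a constant times $\varrho^r$. By Carathéodory's inequality, each nonconstant coefficient of $\log u$ has modulus at most $2\log(\|u\|_\infty/d(0))$. Since $\|u\|_\infty\le1+\|f\|_\infty$, the lower bound follows. ∎

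The magnetic levitation model of [4, Section 6.1] is $k/((p^2-s^2)(\tau s+1))$, sampled with period $T$ through a zero-order hold. The resulting plant $g_d$ is strictly proper, has the PIP, and has one unstable pole at $z=e^{pT}$. If the loop contains a further delay of $r$ samples, Corollary 2 gives
$$\log\log\rho_*(z^{-r}g_d)=pTr+O(\log r),\qquad r\to\infty .$$
The least gain of a stable digital controller thus grows doubly exponentially with the delay.

## 7 Conclusions

We have proved a quantitative form of the parity interlacing theorem for scalar plants. A margin $\sigma$ bounds the logarithm of the RIR by a constant times $\sigma^{-1}\log(e/\sigma)$. It bounds the least order of a stable stabilizing controller by $N$ times the same quantity. In the range covered by Corollary 1, neither bound can be improved beyond its constant. The method also determines the growth of the constant in Treil's theorem. We have not settled whether a single controller can meet both bounds, nor determined the sharp order bound when $N$ is small compared with $\log(1/\sigma)$.

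## Appendix A: Proof of Lemma 3

*Localization.* Let $\tau(\zeta):=(\zeta+p)/(1+\bar p\zeta)$ be the inverse of $b_p$, and put
$$n_p(\zeta):=\frac{n(\tau(\zeta))\,(1+\bar p\zeta)^2}{n(p)} .$$
Then $n_p\in\mathcal A$ and $n_p(0)=1$. The substitution $\lambda=\tau(\zeta)$ gives
$$\frac{k(\lambda)}{n(\lambda)}\,d\lambda=\frac{1-|p|^2}{n(p)}\,\frac{(k\circ\tau)(\zeta)}{n_p(\zeta)}\,d\zeta . \tag{10}$$
Let $G$ be the component of $\{\zeta\in\mathbb D:|n_p(\zeta)|>1/e\}$ that contains $0$. On $b_p(Z)$ we have $|n_p|\le4t/\delta=1/3<1/e$. Hence $b_p(Z)$ is disjoint from $\overline G$.

*An average over paths.* Let $\Pi:\mathbb D\to G$ be a universal covering map with $\Pi(0)=0$. Define
$$S:=1+\log(n_p\circ\Pi),\qquad S(0)=1,\qquad s:=\operatorname{Re}S .$$
The function $s$ is positive, bounded and harmonic. Thus $S\in H^2$, and $s\,d\mathsf m$ is a probability measure on $\mathbb T$.

The radial limits of $\Pi$ exist a.e. and lie on $\partial G$, because $\Pi$ is a covering map. Where such a limit lies in $\mathbb D$, we have $|n_p\circ\Pi|=1/e$ and $s=0$. The image $\nu$ of $s\,d\mathsf m$ under $\Pi$ is therefore a probability measure on $\mathbb T\cap\overline G$. It has no atoms, since a nonconstant bounded analytic function cannot have the same boundary value on a set of positive measure.

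For $\phi$ bounded and analytic on $G$, set
$$(I\phi)(w):=\int_0^w\phi(\Pi(y))\,\Pi'(y)\,dy,\qquad\Lambda\phi:=\int_{\mathbb T}(I\phi)\,s\,d\mathsf m .$$
By (F1), $\|I\phi\|_2\le\sup_G|\phi|$. So $\Lambda$ is a bounded linear functional on $H^\infty(G)$. It averages the integral of $\phi$ over paths in $G$ from $0$ to $\mathbb T$.

*The estimate.* Since $I\phi$ vanishes at $0$, we have $\int(I\phi)S\,d\mathsf m=0$. Hence (F1) gives
$$\Lambda\phi=\frac12\int(I\phi)\,\bar S\,d\mathsf m=\frac12\int(\phi\circ\Pi)\,\Pi'\,\overline{S'}\,dW .$$
Take $\phi=F/n_p$ with $F\in\mathcal A$, and let $K$ be the primitive of $F$ with $K(0)=0$. The modulus of the last integrand is
$$\big|(K\circ\Pi)'\big|\cdot\big|\big(1/(n_p\circ\Pi)\big)'\big| .$$
Also $|1/n_p|\le e$ on $G$. The Cauchy–Schwarz inequality, (F1) and (F2) now give
$$|\Lambda(F/n_p)|\le\frac e2\|K\circ\Pi\|_2\le C\|F\|_{2/3}. \tag{11}$$

*The function $\psi_p$.* Define
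$$\Gamma(\zeta):=\Lambda\Big(\frac1{\zeta-\cdot}\Big)\quad(\zeta\notin\overline G),\qquad\ell(\zeta):=\int\log(1-\bar\xi\zeta)\,d\nu(\xi)\quad(\zeta\in\mathbb D).$$
The function $\Gamma$ is analytic off $\overline G$. The function $\ell$ belongs to $H^2$ and is continuous on $\overline{\mathbb D}\setminus\overline G$. For $\phi=1/(\zeta-\cdot)$, the function $I\phi$ is the branch of $-\log(1-\Pi/\zeta)$ that vanishes at $0$. It follows that
$$\operatorname{Re}\Gamma(\zeta)=-\int\log|1-\xi/\zeta|\,d\nu(\xi)\quad(\zeta\notin\overline G),\qquad\Gamma(\zeta)=-\overline{\ell(1/\bar\zeta)}\quad(|\zeta|>1). \tag{12}$$

Define $\Psi:=\ell+\Gamma$ on $\overline{\mathbb D}\setminus\overline G$, and
$$\Psi(\zeta):=\ell(\zeta)-\overline{\ell(\zeta)}=2i\int\arg(1-\bar\xi\zeta)\,d\nu(\xi)\qquad(\zeta\in\mathbb T).$$
By (12), the two definitions agree on $\mathbb T\setminus\overline G$, and $\operatorname{Re}\Psi=\log|\zeta|$ wherever $\Psi$ is defined.

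On $\mathbb T$, the function $2\arg(1-\bar\xi\zeta)$ is a bounded sawtooth with one jump and total variation $4\pi$. Since $\nu$ has no atoms, $\Psi$ is continuous on $\mathbb T$, and $\operatorname{Var}\Psi\le4\pi$. Thus $\psi_p:=\Psi\circ b_p$ is admissible and analytic in $\Omega\cap\mathbb D$, and it has the stated real part and variation.

*The defect.* Let $\phi=F/n_p$ with $F\in\mathcal A$. Represent $\phi$ on $\overline G$ by Cauchy's formula. As contour, use a circle $|\zeta|=R$ with $R>1$ close to $1$, together with small clockwise circles around the zeros of $n_p$ in $\mathbb D$. The contour avoids $\overline G$, so $\Lambda$ may be applied under the integral sign:
$$\Lambda\phi=\frac1{2\pi i}\oint_{|\zeta|=R}\Gamma\phi\,d\zeta-\sum\operatorname{Res}(\Gamma\phi).$$
As $R\downarrow1$, (12) shows that $\Gamma(R\zeta)\to-\overline{\ell(\zeta)}$ in $L^2(\mathbb T)$. Since $\ell\in H^2$, we also have
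$$0=\frac1{2\pi i}\oint_{\mathbb T}\ell\phi\,d\zeta-\sum\operatorname{Res}(\ell\phi).$$
Adding the two identities gives
$$\Lambda\phi=\frac1{2\pi i}\oint_{\mathbb T}\Psi\phi\,d\zeta-\sum\operatorname{Res}(\Psi\phi).$$
By (10), this means that
$$D_{\psi_p}(k)=\frac{1-|p|^2}{n(p)}\,\Lambda\Big(\frac{k\circ\tau}{n_p}\Big).$$
Finally, $\|k\circ\tau\|_{2/3}=\big(P[|k|^{2/3}](p)\big)^{3/2}$ and $|n(p)|\ge\delta$. The required bound follows from (11). ∎

## Appendix B: Proof of Lemma 4

We use Wolff's argument [14, Chapter VIII] and Uchiyama's lemma, keeping track of the dependence on $t$. Put
$$F:=\gamma\,\frac{\bar\partial\chi}n=\gamma\,t^{-2}\eta'(|n|^2/t^2)\,\overline{n'},\qquad\varphi:=\log\big(1+|n|^2/t^2\big).$$
Then $0\le\varphi\le L:=\log(1+t^{-2})$ on $\overline{\mathbb D}$. Moreover,
$$\Delta\varphi=\frac{4t^2|n'|^2}{(t^2+|n|^2)^2},$$
which is nonnegative everywhere and at least $|n'|^2/t^2$ on $\Omega$. The function $F$ is supported in $\Omega$, and $\partial F=\gamma\,t^{-4}\eta''(|n|^2/t^2)\,\bar n\,|n'|^2$. Therefore
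$$|F|^2\le Ct^{-2}\Delta\varphi,\qquad|\partial F|\le Ct^{-1}\Delta\varphi . \tag{13}$$

Let $k\not\equiv0$. Put $k_1:=\lambda k$ and $U:=(|k_1|^2+\varepsilon)^{1/2}$, where $\varepsilon>0$. The function $\log U$ is subharmonic, so
$$\Delta(Ue^{\varphi/L})\ge Ue^{\varphi/L}\,\Delta(\log U+\varphi/L)\ge|k_1|\,\Delta\varphi/L .$$
Direct differentiation also gives $\Delta U\ge|k_1'|^2/U$. Apply (F1) to $Ue^{\varphi/L}$ and to $U$, and let $\varepsilon\to0$. This yields
$$\int|k_1|\,\Delta\varphi\,dW\le4eL\|k\|_1,\qquad\int\frac{|k_1'|^2}{|k_1|}\,dW\le4\|k\|_1 . \tag{14}$$

The function $\log(1/|\lambda|^2)$ vanishes on $\mathbb T$, and its $\partial$-derivative is $-1/\lambda$. Integration by parts in (5) therefore gives
$$D_{\gamma\chi}(k)=\int\partial(Fk_1)\,dW=\int k_1\,\partial F\,dW+\int Fk_1'\,dW .$$
By (13) and (14), the first term is at most $Ct^{-1}L\|k\|_1$ in modulus. By the Cauchy–Schwarz inequality, the modulus of the second is at most
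$$\Big(\int|F|^2|k_1|\,dW\Big)^{1/2}\Big(\int\frac{|k_1'|^2}{|k_1|}\,dW\Big)^{1/2}\le Ct^{-1}L^{1/2}\|k\|_1 .$$
Since $t=\delta/12$, we have $t^{-1}(L+L^{1/2})\le CM(\delta)$. ∎
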